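# Interconnected Neural-Linear Bandits Learn the Principal Components of Their Own Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnected neural-linear UCB (InlUCB) alternates two steps. Online, it restarts LinUCB from the identity matrix on $p$ latent features. Offline, it freezes the resulting head and refits the encoder to all the data. The offline loss involves only one combination of the features, so the objective does not say what the other $p-1$ should be. We determine what they become, for a linear encoder with small initialisation, stochastic contexts and long iterations. Their span converges to the top $p-1$ principal components of the offline predictor's own estimation error. They also become orthonormal on the whole history, so on these features the identity matrix used at each restart is the correct design matrix. The reason is that frozen-head retraining implicitly runs Oja's subspace rule on the reward noise. We deduce the exact limit law of the representation error, which no fixed choice of additional features can improve. Under end-to-end training, by contrast, the span of the features stays where the first iteration put it.

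**Keywords:** Contextual bandits · Neural-linear models · Implicit bias · Oja's rule

## 1 Introduction

A neural-linear bandit maps each context to a few latent features and runs a linear bandit algorithm on them [13]. The features have two jobs. One combination of them must predict the reward. The rest must describe how that prediction could be wrong, because they supply the only directions in which the online learner can correct it.

Chen, Xie, Liu and Zhao [3] proposed a particular way to train such a model. Each iteration of their algorithm, InlUCB, runs LinUCB [4] from scratch for $T$ steps. It then freezes the head $\theta$ found online and retrains the encoder $f$ by least squares on all past data. They argue that this coupling lets the online phase improve the representation in a way that end-to-end training does not.

There are two reasons to doubt this. First, the offline loss depends on $f$ only through the scalar $f^\top\theta$. For a linear encoder, every non-zero head leads to the same fitted predictor, and the other $p-1$ features are unconstrained. We call them the *spare features*. Second, every iteration resets the design matrix to $I_p$, which seems to discard all the confidence gained so far. We therefore ask: *what do the spare features learn, and what does the reset lose?*

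**Contributions.** We answer both questions for the linear encoder of [3, Corollary 1]. **(1)** We derive an exact recursion for the spare features, whose leading term is Oja's rule for principal component analysis (Sect. 4). **(2)** We prove that they converge to the leading principal components of the offline estimation error, and that their design matrix over the entire history converges to the identity (Theorem 1). Earlier methods obtain such properties from an explicit spectral decomposition or a semidefinite program. InlUCB computes neither. **(3)** We find the limit law of the representation error and show that it is optimal among fixed choices of spare features (Corollary 1). We also show that end-to-end training lacks this mechanism (Proposition 1).

## 2 Related Work

**Neural-Linear Bandits.** The analyses in [3,15] bound regret in terms of the error of the learned features, without identifying those features. Changing an encoder invalidates the statistics of its head. Zahavy and Mannor [18] and Nabati et al. [11] repair this by *likelihood matching*, which fits a new prior covariance through a semidefinite program. We find the reverse process in InlUCB: the prior stays fixed and the encoder adapts to it.

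**Alternating Head and Encoder Updates.** Alternating updates recover a subspace shared by several tasks [5]. With a closed-form head, they reach a global minimum in the kernel regime [9]. Closest to our work, Yüksel et al. [17] show that first-order ANIL sends the directions outside the task subspace to zero, because the head overfits each small sample. The same shrinking force acts here. It is opposed by a second force, which comes from refitting to the accumulated data. The balance determines both the direction and the exact size of the vanishing features. To our knowledge, this limit has not been identified before.

**Features for Uncertainty.** Ordinary training can give neural-linear models poor uncertainty estimates [14]. Subspace methods build better features explicitly, from the principal components of parameter iterates [7,10] or from a low-rank approximation of the predictive covariance [8]. The learning rule that we uncover is due to Oja [12]. The connection between its mean flow and a Riccati equation, which guides our proof, is classical [16].

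## 3 Problem Formulation and Background

**Problem Setting.** At each step the agent sees contexts $x_1,\dots,x_K$ in the unit ball of $\mathbb R^d$, pulls an arm $j$, and receives $r_j\in[0,1]$. The tuples of contexts and rewards are i.i.d. across steps, and $\mathbb E[r_j\mid x_1,\dots,x_K]=w_\star^\top x_j$ with $w_\star\ne0$. The contexts may be the output of a fixed non-linear feature map. Let $(x^\circ,r^\circ)$ belong to the optimal arm, and put
$$\Sigma=\mathbb E[x^\circ x^{\circ\top}],\qquad M=\mathbb E[(r^\circ-w_\star^\top x^\circ)^2x^\circ x^{\circ\top}].$$
We write $|\cdot|$ for the Euclidean norm and $C$ for constants. We use diversity and margin conditions similar to those of [1].

- **(A1)** There is $\kappa>0$ with $\mathbb E\min_j(u^\top x_j)^2\ge\kappa$ for all unit vectors $u$.
- **(A2)** For every $\Delta\ge0$, the gap between the two best mean rewards is at most $\Delta$ with probability at most $C\Delta$.

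Both hold if the contexts have a bounded joint density.

**InlUCB.** The encoder is $f_n(x)=Q_nx$ with $Q_n\in\mathbb R^{p\times d}$ and $2\le p\le d$. Iteration $n\le N$ runs LinUCB for $T$ steps on $f_{n-1}$, starting from $A=I_p$ and a zero head. The index of an arm with features $f$ is $f^\top\theta+\alpha\|f\|_{A^{-1}}$. We let the first iteration pull arms uniformly at random, and we let the final head of each iteration use all $T$ samples. If these samples are $(x_t,r_t)$ and $S_n=\sum_tx_tx_t^\top$, the final head is
$$\theta_n=(I_p+Q_{n-1}S_nQ_{n-1}^\top)^{-1}Q_{n-1}\sum\nolimits_tr_tx_t.\tag{1}$$

The offline phase freezes $\bar\theta_n=s_n\theta_n$, where $s_n=\max\{1,\beta/|\theta_n|\}$. The algorithm of [3] has $\beta=0$. A positive *floor* $\beta$ will let us treat longer runs. Gradient descent on the squared loss over the whole history $D_n$ then starts at $Q_{n-1}$ and runs to convergence.

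Let $V_n=S_1+\dots+S_n$, and let $w_n$ be the least-squares estimate of $w_\star$ on $D_n$. The columns of every gradient are multiples of $\bar\theta_n$, and at the limit $Q_n^\top\bar\theta_n=w_n$. Hence
$$Q_n=Q_{n-1}+\frac{\bar\theta_n(w_n-Q_{n-1}^\top\bar\theta_n)^\top}{|\bar\theta_n|^2},\tag{2}$$
which has the form of Broyden's update [2]. This requires $V_n\succ0$ and $\theta_n\neq0$, which will hold with probability tending to one.

**Principal Components of the Error.** The arm choices and Eqs. (1)–(2) commute with invertible linear changes of the context coordinates. We therefore take $\Sigma=I$, after which the contexts are still bounded. Put
$$\omega=|w_\star|,\qquad e=w_\star/\omega,\qquad P=I-ee^\top,\qquad \bar M=PMP,\qquad q=p-1.$$
We shall see that $\sqrt{NT}(w_N-w_\star)$ has limiting covariance $M$. An error along $e$ only rescales the predictor, so the head can undo it. The remaining error has covariance $\bar M$. Let $\lambda_1\ge\dots\ge\lambda_{d-1}$ be the eigenvalues of $\bar M$ on $e^\perp$. Let the columns of $U\in\mathbb R^{d\times q}$ be orthonormal eigenvectors for the first $q$ of them.

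- **(A3)** $M\succ0$, and $\lambda_q>\lambda_{q+1}$ if $p<d$.

## 4 The Frozen-Head Update as Oja's Rule

We first separate the spare features from the predictor. Define
$$a_n=Q_ne,\quad v_n=\frac{Q_n^\top a_n}{|a_n|^2},\quad \Pi_n=I_p-\frac{a_na_n^\top}{|a_n|^2},\quad H_n=\Pi_nQ_n.$$
Then $Q_n=a_nv_n^\top+H_n$, with $a_n^\top H_n=0$, $H_ne=0$ and $v_n^\top e=1$. The spare features are $H_nx$. We also put $\Gamma_n=H_n^\top H_n$ and $\ell_n=H_n^\top\bar\theta_n$, so that
$$w_n=(e^\top w_n)v_n+\ell_n.\tag{3}$$

Within iteration $n$, the symbols $Q,a,v,H,\Gamma,\ell$ carry the index $n-1$, while $\theta,s$ carry the index $n$. Let $\zeta=\sum_t(r_t-\theta^\top Qx_t)x_t$ and $\mu=a^\top\theta$. Equation (1) says that $\theta=Q\zeta$. Therefore
$$\mu=|a|^2v^\top\zeta,\qquad\theta=\mu a/|a|^2+H\zeta,\qquad Q^\top\theta=\mu v+\Gamma\zeta.\tag{4}$$

**Lemma 1.** *For $n\ge2$, provided the denominators are non-zero,*
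$$H_n=\Pi_nH\,(I+P\zeta z^\top/b),$$
*where*
$$z=\frac{\ell+(I-ve^\top)(w_n-w_{n-1})}{s}-\Gamma\zeta,\qquad b=\frac{\mu\,e^\top w_n}{s|a|^2}+|H\zeta|^2.$$

*Proof.* Equation (2) reads $Q_n=Q+\theta(w_n/s-Q^\top\theta)^\top/|\theta|^2$. Since $\Pi_nQ_ne=0$, Eqs. (3) and (4) give
$$H_n=\Pi_nQ_n(I-ev^\top)=\Pi_n(H+\theta z^\top/|\theta|^2).$$
Also $a_n=a+c\theta$ with $c=(e^\top w_n/s-\mu)/|\theta|^2$, so $\Pi_na=-c\,\Pi_n\theta$. Applying $\Pi_n$ to the middle identity of (4) gives $(1+c\mu/|a|^2)\Pi_n\theta=\Pi_nH\zeta$. The scalar factor equals $b/|\theta|^2$, so
$$\Pi_n\theta=|\theta|^2\,\Pi_nH\zeta/b.\tag{5}$$
Substitute this and use $H=HP$. ∎

**Interpretation.** We describe informally what Appendix A proves. Let
$$\xi_n=T^{-1/2}\sum\nolimits_t(r_t-w_\star^\top x_t)x_t,\qquad\gamma_n=\frac{|a_{n-1}|^2}{\omega^2n}.$$
The same noise enters both fits. It moves the online head through $P\zeta\approx\sqrt TP\xi_n$, and it moves the offline predictor by $w_n-w_{n-1}\approx\xi_n/(n\sqrt T)$. Lemma 1 multiplies these two movements. For $W=\sqrt{nT}H$, the update becomes
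$$W\leftarrow W+\gamma_n\,(W\xi_n)\,(P\xi_n-W^\top W\xi_n)^\top,$$
up to a rotation of the latent space, a mean-zero term and smaller errors. This is Oja's subspace rule with input $P\xi_n$. Its stable states have orthonormal rows spanning the top eigenspace of $\bar M$. Noise in the head also makes $|a_n|$ grow. Eventually $\gamma_n\gg1/n$, and the rule is fast enough to keep up with the growing dataset.

## 5 Representation Analysis

Fix the bandit instance, $p$, a number $\nu\in[3/4,1)$ and a matrix $G\in\mathbb R^{p\times d}$. We initialise $Q_0=T^{-\nu}G$ and let $T\to\infty$ with $N/T\to\infty$. We allow any $0\le\alpha\le T^{o(1)}$, which includes the choice in [3].

**Theorem 1.** *Assume (A1)–(A3) and one of the following:*

*(a) $\beta=0$ and $N=o(T\log T)$;*

*(b) $\beta\to0$, $\beta\ge T^{-o(1)}$ and $N\le T^{O(1)}$.*

*Then, for Lebesgue-almost every $G$, the following limits hold in probability.*

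*(i) The orthogonal projector onto the row space of $Q_N$ converges to $ee^\top+UU^\top$.*

*(ii) The design matrix of the whole history, in the final features, satisfies*
$$\Big(\sum_{(x,r)\in D_N}f_N(x)f_N(x)^\top\Big)^{-1}-\Big(I_p-\frac{\theta_N\theta_N^\top}{|\theta_N|^2}\Big)\longrightarrow0.$$

Appendix A contains the proof.

*Remark 1.* The sum in (ii) has $NT$ terms and is not normalised. For latent vectors orthogonal to $\theta_N$, the reset matrix $I_p$ gives asymptotically the same confidence width as replaying all of $D_N$. Thus the reset misstates the design matrix in only one latent direction, which carries the overall scale of the reward. The limit does not depend on $\alpha$, $\nu$ or the noise level.

The regret bound of [3] depends on an offline error that its general analysis leaves undetermined. We can compute the limit law of the mean-square version of this error, taken with the best head:
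$$\epsilon_N^2=\min_{\theta\in\mathbb R^p}\mathbb E_{x^\circ}\big[(f_N(x^\circ)^\top\theta-w_\star^\top x^\circ)^2\big].$$

**Corollary 1.** *In the setting of Theorem 1,*
$$NT\,\epsilon_N^2\ \Longrightarrow\ \sum_{i=p}^{d-1}\lambda_i\mathcal N_i^2,$$
*where the $\mathcal N_i$ are independent standard normal variables. For every fixed $q$-dimensional subspace $\mathcal U\subseteq e^\perp$, an encoder with row space $\operatorname{span}(w_N)+\mathcal U$ has a limit law that is stochastically at least as large.*

*Remark 2.* Uniformly random spare features give a limit with mean $\frac{d-p}{d-1}\sum_{i=1}^{d-1}\lambda_i$. InlUCB removes the $p-1$ largest eigenvalues instead. For $p<d$, the ratio of the two means grows without bound as the spectrum concentrates on those eigenvalues.

We next compare with end-to-end training, in which the network has its own head and ignores the one found online.

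**Proposition 1.** *Assume (A1) and $N\le T^{O(1)}$, and let the arms be chosen by any rule. Start from a zero head and an encoder $Q_0$ of rank $p$ with $\|Q_0\|\le C$. After each iteration, continue gradient flow on head and encoder jointly until convergence. Suppose that the first such phase reaches a global minimum. Then, with probability tending to one, the projectors onto the row spaces of $Q_1$ and $Q_N$ differ by $O(T^{-1/2}\log^2T)$.*

Appendix B proves both statements.

*Remark 3.* These results support the claim of [3] that the online phase improves the representation. The cause, however, is the estimation noise of the head. The confidence bonus plays no part, since Theorem 1 also holds for $\alpha=0$.

## 6 Conclusion

Refitting an encoder under a freshly estimated, frozen head does more than minimise the loss. It points the spare features at the predictor's largest errors and scales them to record the amount of data collected. Our results describe the representation and give no new regret rate. They assume a linear encoder, fixed dimension, i.i.d. contexts and small initialisation. We do not know whether they persist for unit-scale initialisation, or without the floor once $N$ is of order $T\log T$.

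## Appendix A: Proof of Theorem 1

We work in case (b) and deduce case (a) at the end. Put
$$\eta=\tfrac{1-\nu}4\le\tfrac1{16},\quad L=\log T+\alpha+\beta^{-1},\quad\delta_n=n^{-1/2}+T^{-\eta},\quad h_n=\gamma_n(1+nT\operatorname{tr}\Gamma_{n-1}).$$
Then $L=T^{o(1)}$. The notation $\tilde O$ hides a factor $CL^C$. All constants are deterministic and uniform in $n$, and $T$ is large. We write $\mathbb E_n$ for expectation given the first $n-1$ iterations.

### A.1 Good Events and Regular States

Within an iteration, let $S_{(t)}$ and $y_t$ be the sums of $xx^\top$ and $(r-w_\star^\top x)x$ over the first $t$ samples. Let $S_n^\circ$ be the sum of $x^\circ x^{\circ\top}$ over iteration $n$. The *good events* of iteration $n$ are:

- **(E1)** $|y_t|\le\sqrt t\log T$ for all $t$, and $S_{(t)}\succeq(t/C)I$ for $t\ge\log^3T$.
- **(E2)** $\|S_n^\circ-TI\|\le\sqrt T\log T$, and for each $\Delta$ at most $C(T\Delta+\log^2T)$ steps have gap at most $\Delta$.
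- **(E3)** $|\xi_1+\dots+\xi_n|\le\sqrt n\log T$.

Each fails with probability $e^{-\Omega(\log^2T)}$. This follows from Azuma's inequality with (A1), and from Chernoff's bound at dyadic $\Delta$ with (A2). For (E1) and (E2) the bound also holds conditionally on earlier iterations. On the good events,
$$|w_n-w_\star|\le\frac{C|\xi_1+\dots+\xi_n|}{n\sqrt T}\le\frac{C\log T}{\sqrt{nT}}.\tag{6}$$
We always have $\mathbb E_n\xi_n=0$ and $\mathbb E_n|\xi_n|^4\le C$.

On $e^\perp$ we use the eigenbasis in which $\bar M=\operatorname{diag}(\Lambda_1,\Lambda_2)$, with $\Lambda_1$ of size $q$. The matrix $\Gamma_n$ has rank at most $q$. When $U^\top\Gamma_nU$ is invertible, we can therefore write
$$T\Gamma_n=J_n^\top X_n^{-1}J_n,\qquad J_n=[\,I_q\ \ Z_n\,],\qquad X_n=(TU^\top\Gamma_nU)^{-1}.$$
The block $Z_n$ is empty if $p=d$. Call state $n$ *regular* if this representation exists and:

- **(R1)** $|a_n|^{-2}\le\sqrt T\log^2T$ and $|a_n|\le(1+T^{-\eta})\omega/\beta$.
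- **(R2)** $|\ell_n|\le\sqrt T\log^2T\cdot\operatorname{tr}\Gamma_n$.
- **(R3)** $T\operatorname{tr}\Gamma_n\le T^{-4\eta}$, $\|Z_n\|\le L$, $\|X_n\|\le LN$ and $h_2+\dots+h_n\le L^4$.

**The first state.** Let $b_0=\mathbb E[rx]$ for a uniformly chosen arm. Since $e^\top b_0>0$ and $e^\top U=0$, the matrix $[b_0\ U]$ has rank $p$. Thus $\det(G[b_0\ U])\ne0$ for almost every $G$. Fix such a $G$ and put $\varepsilon=T^{-\nu}$.

Since $\varepsilon^2T\to0$, Eq. (1) gives $\theta_1/(\varepsilon T)\to Gb_0$ in probability. In particular, the floor is inactive. Let $\Theta$ project orthogonally to $\theta_1$. Then $Q_1=\Theta Q_0+\theta_1w_1^\top/|\theta_1|^2$. Hence $|a_1|\asymp1/(\varepsilon T)$, and the angle between $a_1$ and $\theta_1$ is $O(\varepsilon^2T)$. Using $\Pi_1Q_1e=0$,
$$H_1=\Pi_1\Theta Q_0\big(I-ew_1^\top/e^\top w_1\big).$$
So $H_1/\varepsilon$ converges to the projection of $GP$ orthogonal to $Gb_0$. By the choice of $G$, this limit is injective on the span of $U$. With probability tending to one,
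$$|a_1|^2\asymp T^{-8\eta},\quad\operatorname{tr}\Gamma_1\asymp\varepsilon^2,\quad\|Z_1\|\le C,\quad\|X_1\|\le T,\quad|\ell_1|\le C\varepsilon^4T^2.$$
Because $\varepsilon^2\le T^{-3/2}$, state 1 is regular. We add these estimates to the good events of iteration 1.

Let $\tau$ be the first $n$ at which a good event fails or state $n$ is not regular. In A.2 and A.3 we assume $2\le n\le\min(\tau,N)$. Pathwise estimates also assume the good events of iteration $n$.

### A.2 The Online Phase

Put $\varphi=1/(T|a|^2)$. By (R1), $\varphi=\tilde O(T^{-1/2})$.

**Lemma 2.** *We have*
$$S_n=S_n^\circ+O(T\varphi)+\tilde O(\sqrt T\delta_n),\qquad\mathbb E_n[\xi_n\xi_n^\top]=M+\tilde O(T^{-1/2}),$$
$$P\zeta=\sqrt T\big(P\xi_n+\tilde O(\delta_n)\big),\qquad w_n-w_{n-1}=\frac{\xi_n+\tilde O(\delta_n)}{n\sqrt T}.$$
*Moreover, $\mu=\omega+\tilde O(T^{-1/2})$ and $|P\zeta|\le C\sqrt T\log T$.*

*Proof.* By (3), (6), (R2) and (R3),
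$$|v-e|\le C\delta_nT^{-1/2}\log T.\tag{7}$$
Let $\zeta_t,\mu_t$ be the analogues of $\zeta,\mu$ after $t\ge\log^3T$ samples, and put
$$g_t=y_t+S_{(t)}\big(\omega(e-v)-\Gamma\zeta_t\big).$$
The identities (4) hold at time $t$ and give
$$\zeta_t=g_t+(\omega-\mu_t)S_{(t)}v,\qquad\mu_t-\omega=\frac{v^\top g_t-\omega|a|^{-2}}{|a|^{-2}+v^\top S_{(t)}v}.\tag{8}$$
By (E1), $|\zeta_t|\le C(|g_t|+|a|^{-2})$. Also $|g_t|\le C\sqrt t\log T+CT^{-4\eta}|\zeta_t|$. Together these give $|\zeta_t|=\tilde O(\sqrt T)$, and then
$$|\Gamma\zeta_t|=\tilde O(T^{-1/2-4\eta}),\qquad|g_t|\le C\sqrt t\log T,\qquad g_T=\sqrt T\big(\xi_n+\tilde O(\delta_n)\big).\tag{9}$$

Now suppose $t\ge|a|^{-2}+\log^3T$. Then (8) and (9) give $\mu_t\ge1/C$. Every context has $e^\top x\ge0$, because rewards are non-negative. Since $A\succeq I_p$, the index of $x$ equals
$$\big(\mu_t+\alpha\|a\|_{A^{-1}}\big)\big(e^\top x+O(|v-e|)\big)+O\big(|\Gamma\zeta_t|+\alpha\|H\|\big).$$
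Here $\|H\|\le T^{-1/2-2\eta}$. A suboptimal arm can thus be chosen only when the gap is $\tilde O(\delta_n/\sqrt T)$. By (E2), the iteration contains at most $T\varphi+\tilde O(\sqrt T\delta_n)$ suboptimal pulls. This proves the estimate for $S_n$. The count used only the past, (E1) and (E2), so its conditional mean is $\tilde O(\sqrt T)$. The covariance estimate follows.

In particular, $S_n=TI+\tilde O(\sqrt T)$ and $PS_nv=\tilde O(\sqrt T)$. Equations (8) and (9) at $t=T$ now give $\mu=\omega+\tilde O(T^{-1/2})$ and $P\zeta=Pg_T+\tilde O(1)$. This proves both claims about $P\zeta$. Finally,
$$w_n-w_{n-1}=V_n^{-1}\big(\sqrt T\xi_n+S_n(w_\star-w_{n-1})\big).\tag{10}$$
The estimates for $S_2,\dots,S_n$ and (E1) give $nTV_n^{-1}=I+\tilde O(\delta_n)$. Now apply (6). ∎

### A.3 The Offline Phase

**Lemma 3.** *State $n$ satisfies (R1) and (R2), and $h_n=\tilde O(T^{-4\eta})$. With $R=P\zeta z^\top/b$ and $\Gamma^+=(I+R)^\top\Gamma(I+R)$,*
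$$\big(1-\tilde O(\delta_nh_n)\big)\Gamma^+\preceq\Gamma_n\preceq\Gamma^+,\tag{11}$$
$$R=\gamma_n\bar M(I-nT\Gamma)+\Xi_n+\tilde O(\delta_nh_n).\tag{12}$$
*Here $\|R\|=\tilde O(h_n)$, $\mathbb E_n\Xi_n=0$ and $\mathbb E_n\|\Xi_n\|^2=\tilde O(h_n^2)$.*

*Proof.* Put $\rho=\mu/e^\top w_n$ and $\sigma=|a|^2|H\zeta|^2/(e^\top w_n)^2$. Lemma 2 gives $\rho=1+\tilde O(T^{-1/2})$ and $\sigma=\tilde O(h_n)$. By (4), $|\theta|^2=(e^\top w_n)^2(\rho^2+\sigma)/|a|^2$. Update (2) changes only the component of $a$ along $\theta$, and $a_n^\top\bar\theta_n=e^\top w_n$. Therefore
$$|a_n|^2=|a|^2\,\frac{s^{-2}+\sigma}{\rho^2+\sigma},\qquad|a_n|^2|\bar\theta_n|^2=(e^\top w_n)^2(1+s^2\sigma).\tag{13}$$

Thus $|a_n|\le(1+\tilde O(T^{-1/2}))|a|$, and the same holds at earlier iterations. It follows that $|a_n|\le2|a_1|$ and $\gamma_n=O(T^{-8\eta}/n)$ for $n\le T^{1/3}$. For larger $n$, (R1) gives $\gamma_n=\tilde O(T^{-1/3})$. With (R3), we get $h_n=\tilde O(T^{-4\eta})$.

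Since $|\theta|\ge\mu/|a|$, (R1) gives $s=1+O(T^{-\eta})$. The second identity of (13) and $|\bar\theta_n|\ge\beta$ now give the required upper bound on $|a_n|$. For the lower bound there are three cases.

- If $s>1$, then $|\bar\theta_n|=\beta$, so $|a_n|\ge\omega/(2\beta)$.
- If $s=1$ and $|a|^{-2}\le\frac12\sqrt T\log^2T$, it suffices that $|a_n|=(1+o(1))|a|$.
- Otherwise, (8) and (9) give $\mu\le\omega-\log^2T/(C\sqrt T)$. Then $0<\rho<1$ by (6), so $|a_n|\ge|a|$.

This proves (R1). Next, $1/b=n\gamma_n(1+O(T^{-\eta}))$, and $n\sqrt T|\ell|=\tilde O(nT\operatorname{tr}\Gamma)$ by (R2). Lemma 2 therefore gives
$$R=\gamma_nP\xi_n\big(n\sqrt T\ell+P\xi_n-nT\Gamma\xi_n\big)^\top+\tilde O(\delta_nh_n).$$
Let $\Xi_n$ be the explicit term minus its conditional mean. As $\gamma_n$, $\ell$ and $\Gamma$ are determined by the past, (12) and the accompanying bounds follow.

The scalar $c$ in the proof of Lemma 1 is $O(T^{-\eta}|a|^2)$. For a unit vector $u\perp a$,
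$$1-|\Pi_nu|^2=\frac{c^2(u^\top H\zeta)^2}{|a_n|^2}=O(T^{-2\eta}\sigma).$$
The range of $H$ is orthogonal to $a$, so Lemma 1 gives (11). In particular, $\operatorname{tr}\Gamma_n=(1+o(1))\operatorname{tr}\Gamma$. Finally, $|\theta|^2/b=1+o(1)$, so (5) gives
$$|\ell_n|=s|H_n^\top\Pi_n\theta|\le2\|H_n\|\,\|H\|\,|P\zeta|\le C\sqrt T\log T\cdot\operatorname{tr}\Gamma_n.$$
This implies (R2). ∎

### A.4 Regularity Persists

**Lemma 4.** *With probability tending to one, $\tau>N$ and, for $2\le n\le N$,*
$$Z_n=Z+\gamma_n(Z\Lambda_2-\Lambda_1Z)+\mathrm{err}_n,\tag{14}$$
$$\frac{X_n}N=\frac XN-\gamma_n\frac{\Lambda_1X+X\Lambda_1}N+2\gamma_n\frac nN\big(\Lambda_1+Z\Lambda_2Z^\top\big)+\mathrm{err}_n.\tag{15}$$
*Here $Z=Z_{n-1}$ and $X=X_{n-1}$. In each recursion, the errors sum to $O(T^{-\eta/2})$ over every interval of indices.*

*Proof.* Consider first $n\le\min(\tau,N)$, and write $J=J_{n-1}$. Since $z\perp e$, the matrix $R$ acts on $e^\perp$. Split its columns as $[R_1\ R_2]$, with $q$ columns in $R_1$. By (11), $\Gamma_n$ and $\Gamma^+$ have the same range, and
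$$Z_n=(I+JR_1)^{-1}(Z+JR_2),$$
$$X_n=(I+JR_1)^{-1}X(I+JR_1)^{-\top}+\tilde O(N\delta_nh_n).$$
The first term of (12) contributes
$$\gamma_n\big([\Lambda_1\ \ Z\Lambda_2]-n(\Lambda_1+Z\Lambda_2Z^\top)X^{-1}J\big)$$
to $JR$. Expanding to first order in $R$ gives (14) and (15).

Put $k_n=T\operatorname{tr}\Gamma_n$ and $\lambda'=\lambda_{d-1}/q$. We have $\operatorname{tr}(\Gamma\bar M)\le\lambda_1\operatorname{tr}\Gamma$ and $\operatorname{tr}(\Gamma\bar M\Gamma)\ge\lambda'(\operatorname{tr}\Gamma)^2$. Taking traces in (11) and expanding in the same way gives
$$\log k_n\le\log k_{n-1}+2\gamma_n(\lambda_1-\lambda'nk_{n-1})+\mathrm{err}_n.\tag{16}$$

In all three recursions, $\mathrm{err}_n$ is a martingale difference with conditional second moment $\tilde O(h_n^2)$, plus a remainder $\tilde O(\delta_nh_n+h_n^2)$. Up to time $\min(\tau,N)$ we have $\sum h_n\le L^4+1$. Hence $\sum h_n^2=\tilde O(T^{-4\eta})$. Splitting at $n=T^{2\eta}$ also gives $\sum\delta_nh_n=\tilde O(T^{-\eta})$. By Doob's inequality for the stopped martingales, with probability tending to one all interval sums of errors up to that time are $O(T^{-\eta/2})$. Assume this and all the good events.

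We use the following consequence of summation by parts.

(∗) *Suppose $F_n=(1-\pi_n)F_{n-1}+\pi_nF_n^*+\mathrm{err}_n$ with $\pi_n\in[0,1]$. For $m<n$, there is a convex combination of $F_m,F_{m+1}^*,\dots,F_n^*$ that differs from $F_n$ by at most the largest absolute interval sum of errors. The weight of $F_m$ in it is $\prod_{m<i\le n}(1-\pi_i)$.*

Each entry of (14) and (15) has this form, because $\Lambda_1$ and $\Lambda_2$ are diagonal. In (14) the rate is $\gamma_n(\lambda_i-\lambda_{q+j})$ and the target is zero. In (15) the rate is $\gamma_n(\lambda_i+\lambda_j)$ and the target is
$$\frac nN\cdot\frac{2(\Lambda_1+Z\Lambda_2Z^\top)_{ij}}{\lambda_i+\lambda_j}.\tag{17}$$
It follows that $\|Z_n\|\le C$, and then that $\|X_n\|\le CN$.

The $\gamma_n$ with $n\le T^{1/3}$ sum to $o(1)$. In that range, (16) gives $k_n\le2k_1=O(T^{-1/2})$. Afterwards, the drift in (16) is always at most $o(1)$, and it is non-positive when $k_{n-1}\ge\lambda_1T^{-1/3}/\lambda'$. Summing from the last time below this level gives $k_n=O(T^{-1/3})$.

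Finally, $k_n\ge1/\|X_n\|\ge1/(CN)$. Summing (16) from the start gives
$$\sum h_n\le C\sum\gamma_n+C\log N\le CL^3.$$
Thus (R3) holds at time $\min(\tau,N)$. Lemma 3 supplies (R1) and (R2), so $\tau>N$. ∎

### A.5 The Learning Rate Outgrows $1/n$

**Lemma 5.** *For fixed $\frac12\le u_1<u_2\le1$, the sum of $\gamma_n$ over $u_1N<n\le u_2N$ tends to infinity in probability. Moreover, $\max_{n\le N}|a_n|\le\exp(O_{\mathbb P}(N/T))$.*

*Proof.* We work on $\{\tau>N\}$ and stop all martingales at $\tau$. Let $n>T^{1/3}$, so that $\delta_n\le2T^{-\eta}$. Put
$$\chi=\frac{e^\top\xi_n}{\omega\sqrt T},\qquad\psi=\frac{e^\top S_n^\circ e}T-1.$$
Both are $\tilde O(T^{-1/2})$. The vector $\omega(e-v)-\Gamma\zeta$ is orthogonal to $e$ and has norm $\tilde O(T^{-1/2-\eta})$. Since $PS_nv=\tilde O(\sqrt T)$, this and (7) give $v^\top g_T=\omega T\chi+\tilde O(T^{-\eta})$. By (8) and Lemma 2,
$$\frac\mu\omega-1=\frac{\chi-\varphi+\tilde O(T^{-1-\eta})}{1+\psi+O(\varphi)+\tilde O(T^{-1/2-\eta})}.$$
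Therefore
$$\log(\mu/\omega)=\chi(1-\psi)-\chi^2/2-(1+o(1))\varphi+\tilde O(T^{-1-\eta}).$$
It follows that
$$\log\frac{1+\sigma}{\rho^2+\sigma}=-2\log\rho+O(\sigma|\rho-1|)=(2+o(1))\varphi+Y_n,$$
where
$$Y_n=-2\chi(1-\psi)+\chi^2+O(|w_n-w_\star|)+\tilde O(T^{-1-\eta}+T^{-1/2}h_n).$$
Substituting in (13), and treating an active floor as in Lemma 3, gives
$$\min\Big\{\frac{\omega^2}{4\beta^2},\ \Big(|a|^2+\frac1T\Big)e^{Y_n}\Big\}\le|a_n|^2\le\Big(|a|^2+\frac3T\Big)e^{Y_n}.\tag{18}$$

The variable $\psi$ depends only on the contexts offered in iteration $n$. Given the past and all these contexts, $\xi_n$ still has mean zero. Hence $\mathbb E_n[\chi(1-\psi)]=0$. With $c_0=e^\top Me/\omega^2>0$, we obtain
$$Y_n=\frac{c_0+o(1)}T+m_n+O(|w_n-w_\star|)+\tilde O(T^{-1/2}h_n),\tag{19}$$
where $\mathbb E_nm_n=0$ and $\mathbb E_nm_n^2\le C/T$. The last terms of (19) sum to $o(1)$.

*Lower bound.* By (6) and Doob's inequality,
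$$\max_{N/4\le n\le N}|w_n-w_\star|=O_{\mathbb P}\big((NT)^{-1/2}\big)=o_{\mathbb P}(1/T).$$
For $n\ge N/2$ define
$$B_n=\max_{N/4\le j\le n}\ \sum_{j<i\le n}\Big(-m_i-\frac{c_0}{2T}\Big).$$
Apply Doob's inequality on the ranges $n-j\le T$ and $2^{l-1}T<n-j\le2^lT$. For $y>0$ this gives
$$\mathbb P(B_n>y)\le\frac C{y^2}+\sum_{l\ge1}\frac{C\,2^l}{(y+c_02^{l-2})^2}.$$
The right side tends to zero as $y\to\infty$ and does not depend on $n$ or $T$.

On one event of probability tending to one, $\sum_{j<i\le n}Y_i\ge-B_n-1$ for all these $j$ and $n$. Unrolling (18) then gives
$$|a_n|^2\ge e^{-B_n-1}\min\Big\{\frac{\omega^2}{4\beta^2},\frac N{5T}\Big\}.$$
The minimum diverges. By Markov's inequality, at least half of the indices in the given interval have $B_{n-1}\le y$, except with probability at most $2\sup_n\mathbb P(B_n>y)$. Since $y$ is arbitrary, the first claim follows.

*Upper bound.* By (6), $\sum_{n\le N}|w_n-w_\star|=O_{\mathbb P}(\sqrt{N/T})$. By (19) and Doob's inequality, the largest interval sum of the $Y_n$ is $O_{\mathbb P}(N/T)$. Also $|a_n|\le1$ for $n\le T^{1/3}$. Unrolling (18) gives $\max_n|a_n|^2\le(1+3N/T)\exp(O_{\mathbb P}(N/T))$. ∎

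### A.6 Completing the Proof

Fix $0<u<1/4$. Apply (∗) to (14), starting at $(1-2u)N$. By (A3) and Lemma 5, $Z_n\to0$ in probability, uniformly over $n\ge(1-u)N$. On this range, the targets (17) form the matrix $I_q+O(u)+o_{\mathbb P}(1)$. Applying (∗) and Lemma 5 to (15) gives $X_N/N=I_q+O(u)+o_{\mathbb P}(1)$. Since $u$ is arbitrary,
$$NT\,\Gamma_N\longrightarrow UU^\top.\tag{20}$$
The row space of $Q_N$ is spanned by $v_N$ and the range of $\Gamma_N$. As in (7), $v_N\to e$. This proves (i).

For (ii), write $Q_NV_NQ_N^\top$ in blocks along $a_N$ and $a_N^\perp$. Put $\bar V=V_N/(NT)$, $W=\sqrt{NT}H_N$ and $\varrho=|a_N|\sqrt{NT}$. The matrix is
$$\begin{pmatrix}\varrho&0\\0&I_q\end{pmatrix}\begin{pmatrix}v_N^\top\bar Vv_N&v_N^\top\bar VW^\top\\W\bar Vv_N&W\bar VW^\top\end{pmatrix}\begin{pmatrix}\varrho&0\\0&I_q\end{pmatrix}.$$
Lemma 2 gives $\bar V\to I$. By (20) and $We=0$, the middle factor tends to $I_p$. By (R1), $\varrho\to\infty$. The inverse of the product is therefore $\Pi_N+o_{\mathbb P}(1)$. By (13), the squared tangent of the angle between $a_N$ and $\theta_N$ is $s^2\sigma\to0$. This proves (ii).

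In case (a), consider the run with floor $\beta=\exp\big(-\sqrt{(N/T)\log T}\big)$. Since $N/T=o(\log T)$, this floor satisfies (b), and $\log(1/\beta)\gg N/T$. An active floor at time $n$ would force $|a_n|\ge\omega/(2\beta)$. By Lemma 5, the probability that this ever happens tends to zero. Outside that event, the run coincides with the run for $\beta=0$. ∎

## Appendix B: Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Let $\Phi_N$ project onto the row space of $Q_N$. This space contains $w_N$, so
$$\epsilon_N=|(I-\Phi_N)w_\star|=|(I-\Phi_N)(w_N-w_\star)|.$$
We have $\sqrt{NT}(w_N-w_\star)=\bar V^{-1}N^{-1/2}\sum_n\xi_n$. By Lemmas 2 and 4, the conditional covariances of the $\xi_n$ average to $M$ in probability. Their fourth moments are bounded, so the martingale central limit theorem gives the limit $\mathcal N(0,M)$. Theorem 1(i) now gives the stated law.

For a fixed $\mathcal U$, the same argument gives $\sum_{i=1}^{d-p}\tilde\lambda_i\mathcal N_i^2$. Here $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ are the eigenvalues of $\bar M$ compressed to the orthogonal complement of $\mathcal U$ in $e^\perp$. Cauchy interlacing gives $\tilde\lambda_i\ge\lambda_{i+q}$. ∎

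**Proof of Proposition 1.** We use the original coordinates. Events (E1) and (E3) hold with probability tending to one under any arm rule, so assume them. Put $w=Q^\top\theta$ and $\zeta=V_n(w_n-w)/(nT)$. After rescaling time, the flow in phase $n$ is
$$\dot Q=\theta\zeta^\top,\qquad\dot\theta=Q\zeta.$$
Differentiation gives the standard conservation law $QQ^\top-\theta\theta^\top=Q_0Q_0^\top$ (see [6]). Hence $Q$ keeps rank $p$, and its pseudoinverse satisfies $|Q^\dagger\theta|^2=\theta^\top(QQ^\top)^{-1}\theta\le1$. The derivative of the projector $\Phi=Q^\dagger Q$ is $Q^\dagger\dot Q(I-\Phi)$ plus its transpose. Thus $\|\dot\Phi\|\le2|\zeta|$.

Suppose inductively that phase $n\ge2$ starts at $w=w_{n-1}$. The excess loss $\mathcal L=(w_n-w)^\top\zeta$ is comparable to both $|w-w_n|^2$ and $|\zeta|^2$. It decreases, so $|w|\ge|w_\star|/2$ throughout the phase by (6). The conservation law gives $|w|^2\le|\theta|^4+\|Q_0\|^2|\theta|^2$, so $|\theta|\ge1/C$.

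Since $\dot w=(|\theta|^2I+Q^\top Q)\zeta$, we obtain $\dot{\mathcal L}\le-\mathcal L/C$. The phase therefore ends at $w_n$, and by (6) and (10),
$$\int|\zeta|\le C|w_n-w_{n-1}|\le\frac{C\log T}{n\sqrt T}.$$
Summing over $2\le n\le N$ proves the claim. ∎

## References

1. Bastani, H., Bayati, M., Khosravi, K.: Mostly exploration-free algorithms for contextual bandits. Manag. Sci. **67**(3), 1329–1349 (2021)
2. Broyden, C.G.: A class of methods for solving nonlinear simultaneous equations. Math. Comput. **19**, 577–593 (1965)
3. Chen, Y., Xie, M., Liu, J., Zhao, K.: Interconnected neural linear contextual bandits with UCB exploration. In: PAKDD, LNAI 13280, pp. 169–181 (2022)
4. Chu, W., Li, L., Reyzin, L., Schapire, R.: Contextual bandits with linear payoff functions. In: AISTATS, pp. 208–214 (2011)
5. Collins, L., Hassani, H., Mokhtari, A., Shakkottai, S.: Exploiting shared representations for personalized federated learning. In: ICML (2021)
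6. Du, S.S., Hu, W., Lee, J.D.: Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. In: NeurIPS (2018)
7. Duran-Martin, G., Kara, A., Murphy, K.: Efficient online Bayesian inference for neural bandits. In: AISTATS (2022)
8. Faller, J., Martin, J.: Low rank based subspace inference for the Laplace approximation of Bayesian neural networks. In: AISTATS, PMLR 300, pp. 1009–1017 (2026)
9. Galashov, A., Da Costa, N., Xu, L., Hennig, P., Gretton, A.: Closed-form last layer optimization. arXiv:2510.04606 (2025)
10. Izmailov, P., Maddox, W.J., Kirichenko, P., Garipov, T., Vetrov, D., Wilson, A.G.: Subspace inference for Bayesian deep learning. In: UAI (2019)
11. Nabati, O., Zahavy, T., Mannor, S.: Online limited memory neural-linear bandits with likelihood matching. In: ICML (2021)
12. Oja, E.: Neural networks, principal components, and subspaces. Int. J. Neural Syst. **1**(1), 61–68 (1989)
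13. Riquelme, C., Tucker, G., Snoek, J.: Deep Bayesian bandits showdown. In: ICLR (2018)
14. Thakur, S., Lorsung, C., Yacoby, Y., Doshi-Velez, F., Pan, W.: Learned uncertainty-aware (LUNA) bases for Bayesian regression using multi-headed auxiliary networks. Preprint (2020)
15. Xu, P., Wen, Z., Zhao, H., Gu, Q.: Neural contextual bandits with deep representation and shallow exploration. arXiv:2012.01780 (2020)
16. Yan, W.-Y., Helmke, U., Moore, J.B.: Global analysis of Oja's flow for neural networks. IEEE Trans. Neural Netw. **5**(5), 674–683 (1994)
17. Yüksel, O.K., Boursier, E., Flammarion, N.: First-order ANIL provably learns representations despite overparametrization. In: ICLR (2024)
18. Zahavy, T., Mannor, S.: Deep neural linear bandits: overcoming catastrophic forgetting through likelihood matching. arXiv:1901.08612 (2019)
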